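# Optimal Active Learning via Regression Beyond Realizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the label complexity of multi-class active learning with a convex, misspecified model class under the condition of Ganju, Aiyer, Sriraman and Sridharan. Under Tsybakov noise with exponent $\beta$, their algorithm reaches excess risk $\epsilon$ with $\tilde O(d\,\theta^{\beta/(\beta+2)}\epsilon^{-2/(\beta+1)})$ labels, where $d$ is the complexity of the class and $\theta$ is its disagreement coefficient. With the same regression oracle and unlabeled sample complexity, we lower the exponent of $\theta$ to $\max\{0,\frac{\beta-1}{\beta+1}\}$. For classes of dimension $d$ and small $\epsilon$, we then show that the minimax label complexity is
$$\tilde\Theta\Big(d^{\max\{1,\ 2(\beta-1)/(\beta+1)\}}\,\epsilon^{-2/(\beta+1)}\Big).$$
Dropping realizability therefore costs at most logarithmic factors when $\beta\le3$, and a power of $d$ when $\beta>3$.

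## 1 Introduction

We consider a learner that sees many unlabeled examples, pays for each label it requests, and must return a multi-class classifier with small excess risk. A standard way to build such a learner is to fit real-valued models with a convex surrogate loss and let them guide the queries.

Most analyses of this approach assume *realizability*, meaning that the model class contains the true conditional label distribution. Ganju, Aiyer, Sriraman and Sridharan [GASS25] showed that less is needed for convex classes. It suffices that, on every region of the input space, the best model in the class retains enough of the true advantage of the Bayes label. Their label complexity carries a power of the disagreement coefficient, because their learner keeps querying a point until its entire version space agrees on it.

We replace this rule by one that halves the query region in every epoch and controls the cost of the resulting mistakes. We obtain three results.

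1. An algorithm that needs no knowledge of the noise recovers the main theorem of [GASS25] and improves its dependence on the disagreement coefficient (Theorem 4.1). For $\beta\le1$ the coefficient disappears. For nonparametric classes and $0<\beta\le1$, the exponent of $\epsilon$ also improves.
2. For classes of dimension $d$, a second algorithm reduces the worst-case factor $d^{(2\beta+2)/(\beta+2)}$ of [GASS25] to $d^{\max\{1,2(\beta-1)/(\beta+1)\}}$ (Theorem 4.2).
3. No algorithm can improve this factor by more than logarithms (Theorem 4.3).

**Related Work:** The closest work is [GASS25], from which we take the setting and the idea of assembling a classifier from models fitted on nested regions. Earlier surrogate-based guarantees [HY19, ZN22] assume realizability. For realizable binary linear models, [GWZ22] obtain $\tilde O(d\epsilon^{-2/(\beta+1)})$ labels for every $\beta$.

For binary VC classes containing the Bayes classifier, Hanneke and Yang [HY15] proved the same bound for $\beta\le1$. For $\beta>1$ their bound involves the star number to the power $\frac{\beta-1}{\beta+1}$, and it becomes $\tilde O(d/\epsilon)$ for halfspaces. Our Corollary 1 is a counterpart of their result that uses a regression oracle, allows many classes, and needs only a passive-size unlabeled sample. Hanneke [Han25] removed the disagreement coefficient from the leading term of the agnostic label complexity. Neither work is a reduction to regression.

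Restricting queries by estimated margin goes back at least to [BBZ07], and tolerating mistakes outside the query region is central to [ZC14]. Quantile thresholds are used by [DHNS22], who analyze them for Lipschitz regression functions.

Our second algorithm uses sleeping experts [FSSW97] with a second-order update [GSvE14], in the spirit of multi-group learning [BL20, TH22]. Its Gaussian prior follows PAC-Bayesian margin bounds [LS02]. Our lower bound combines nearly orthogonal features [DKWY20], coset coding [OW84] and distance amplification [ABNNR92].

## 2 Preliminaries

**Regression-Based Classification:** Let $\mathcal D$ be a distribution on $\mathcal X\times[K]$ with conditional label distribution $\eta(x)$. For a vector $v$, let $\mathsf{gap}(v,c)=\max_{c'}v[c']-v[c]$, and let $\mathsf{margin}(v)$ be the difference between its two largest entries. The excess risk of a classifier $h$ is $\mathcal E(h)=\mathbb E\,\mathsf{gap}(\eta(x),h(x))$.

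Throughout, $\mathcal F$ is a convex class of maps $\mathcal X\to\mathbb R^K$, and $\mathcal V_x$ is the closure of $\{f(x):f\in\mathcal F\}$. The surrogate loss is $\Phi(v)-v[y]$. On each $\mathcal V_x$, the function $\Phi$ is $\lambda$-strongly convex, and the link $\phi=\nabla\Phi$ is $L$-Lipschitz with values in the simplex. Hence $\mathcal V_x$ has diameter at most $R=\sqrt2/\lambda$. The squared loss corresponds to $\Phi(v)=\frac12\|v\|^2$. We write $h_f(x)=\arg\max_c\phi(f(x))[c]$, with a fixed rule for ties.

As usual, we assume all relevant sets are measurable. The letter $C$ denotes constants depending only on $L$ and $\lambda$. The notation $\tilde O$ also hides logarithmic factors and the noise constants below.

**Definition 2.1 (Regression Oracle).** Given $k$ i.i.d. examples from any distribution, the oracle returns $\hat f\in\mathcal F$. With probability $1-\delta$, its surrogate risk exceeds the best in $\mathcal F$ by at most $\mathsf{comp}(k,\delta)/k$.

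**Learning Protocol:** The learner receives $n$ i.i.d. unlabeled points and adaptively requests at most $N$ of their labels. We write $\mathcal D_Q$ for $\mathcal D$ conditioned on $x\in Q$.

**Assumption 1 ([GASS25]).** There is a nondecreasing $\psi:[0,1]\to[0,1]$ with the following property. For every $Q$ of positive mass, the surrogate risk under $\mathcal D_Q$ has a minimizer $f_Q^*\in\mathcal F$ such that
$$\mathsf{gap}(\phi(f_Q^*(x)),c)\ge\psi(\mathsf{gap}(\eta(x),c))\quad\text{for all }c\text{ and almost all }x\in Q.$$

Assumption 2 of [GASS25] displays this inequality for almost all $x\in\mathcal X$, while their Example 1 uses it only for $x\in Q$. All of our results concern the latter, weaker condition.

Strong convexity and first-order optimality over $\mathcal F$ give
$$\mathbb E_{\mathcal D_Q}\|f(x)-f_Q^*(x)\|^2\le\tfrac2\lambda\cdot(\text{excess surrogate risk of }f\text{ under }\mathcal D_Q).\tag{1}$$

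**Additional Notation and Definitions:** Put
$$T(\Delta)=\mathbb P[\mathsf{margin}(\eta(x))\le\Delta],\qquad W(\Delta)=\sup_{a\in[\Delta,1]}\frac a{\psi^2(a)}.$$
*Tsybakov's condition* with exponent $\beta\ge0$ and constant $c_0\ge1$ says that $T(\Delta)\le c_0\Delta^\beta$ for all $\Delta>0$.

**Definition 2.2 (Disagreement Coefficient, [FRSX20]).** Let $\theta_{\rm val}(r)$ be the least $\theta\ge1$ such that, for all distributions $\mu$ on $\mathcal X$, all $f^*\in\mathcal F$, all $r'\ge r$ and all $s>0$,
$$\mu\big(x:\exists f\in\mathcal F,\ \|f(x)-f^*(x)\|>r',\ \mathbb E_\mu\|f-f^*\|^2\le s^2\big)\le\theta s^2/r'^2.$$

The class has *dimension at most $d$* if its members have the form $f_w(x)=f_0(x)+A(x)w$, with $w\in\mathbb R^d$ and $A(x)\in\mathbb R^{K\times d}$. In that case $\theta_{\rm val}\le d$, and the class of all functions on $d$ points shows that this is tight.

For convex classes of scalar functions, dimension equals pseudo-dimension. Indeed, $j+1$ affinely independent functions stay affinely independent on some $j$ points, and on those points their convex hull contains a cube.

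## 3 Prelude: The Cost of Confident Mistakes

We first bound the risk of a model on the points where it is most confident. Fix $Q$, let $\mu$ be the marginal of $\mathcal D_Q$, and for $f\in\mathcal F$ define
$$g(x)=\mathsf{gap}(\eta(x),h_f(x)),\quad a(x)=\mathsf{margin}(\phi(f(x))),\quad e(x)=\sqrt2L\|f(x)-f_Q^*(x)\|.$$

Passing from $\phi(f_Q^*(x))$ to $\phi(f(x))$ changes the difference of any two coordinates by at most $e(x)$. So wherever Assumption 1 holds,
$$\psi(g)>0\ \Longrightarrow\ e\ge a+\psi(g),\qquad\text{and}\qquad a\ge\psi(\mathsf{margin}(\eta))-e.\tag{2}$$
For the first claim, $h_f(x)$ trails the top class of $\phi(f_Q^*(x))$ by at least $\psi(g)$ under $f_Q^*$, and leads it by at least $a$ under $f$. For the second, if $\psi(\mathsf{margin}(\eta))>0$, then the Bayes label leads all others by at least that amount under $f_Q^*$.

**Proposition 1.** *Suppose Assumption 1 holds and $\mathbb E_\mu e^2\le\rho$, where $\rho>0$. Let $\Delta\in(0,1]$.*

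1. *We have $\mathbb E_\mu[g\,\mathbb 1\{g\ge\Delta\}]\le\rho W(\Delta)$.*
2. *If $\mu(\mathsf{margin}(\eta)<\Delta)\le\frac1{64}$ and $\mu(a\le\hat a)\ge\frac1{16}$, then $\mathbb E_\mu[g\,\mathbb 1\{a\ge\hat a,\ \psi(g)>0\}]\le257\rho W(\Delta)$.*

*Proof.* We may assume $\psi(\Delta)>0$. If $g\ge\Delta$, then $g\le W(\Delta)\psi^2(g)\le W(\Delta)e^2$ by (2). This proves the first part.

For the second part it remains to handle the points with $g<\Delta$. If $\rho\ge\psi^2(\Delta)/256$, they contribute at most $\Delta\le256\rho W(\Delta)$. Otherwise, (2) and Markov's inequality give
$$\mu\big(a\le\psi(\Delta)/2\big)\le\tfrac1{64}+4\rho/\psi^2(\Delta)<\tfrac1{16},$$
so $\hat a>\psi(\Delta)/2$. By (2), every point being counted then has $e>\psi(\Delta)/2$. These points contribute at most $4\rho\Delta/\psi^2(\Delta)\le4\rho W(\Delta)$. ∎

The scale $\Delta$ is a quantile of the margin on $Q$. While $Q$ is large, it can far exceed the finest margin that the learner must eventually resolve.

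## 4 Multi-Class Active Learning with Fewer Labels

**Active Learning by Halving:** In each epoch, Algorithm 1 keeps the points with the smallest estimated margin and the points whose prediction is cheapest to change. It commits to a prediction everywhere else.

> **Algorithm 1** (inputs $n,N,\delta$)
>
> Set $M=\lceil\log_2n\rceil$, $t=\lceil\log_2(8M/\delta)\rceil$ and $Q_1=\mathcal X$. For $m=1,\dots,M$:
>
> 1. Read $\lfloor n/M\rfloor$ new points, and let $u_m$ be the number that lie in $Q_m$. Set $k=\min\{\lfloor N/M\rfloor,\lfloor u_m/3\rfloor\}$. Stop if $k<128t$.
> 2. Split the first $3k$ points in $Q_m$ into samples $S,U,V$ of size $k$. Query the labels of $S$, and obtain $\hat f_m$ from the oracle.
> 3. Define $a(x)=\mathsf{margin}(\phi(\hat f_m(x)))$ and, with $\inf\emptyset=\infty$,
> $$b(x)=\inf\Big\{\sum_{u\in U}\|f(u)-\hat f_m(u)\|^2:\ f\in\mathcal F,\ h_f(x)\ne h_{\hat f_m}(x)\Big\}.$$
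> 4. Let $\hat a$ and $\hat b$ be the $\lceil k/8\rceil$-th smallest values of $a$ and $b$ on $V$.
> 5. Set $Q_{m+1}=\{x\in Q_m:a(x)<\hat a\text{ or }b(x)<\hat b\}$, and set $\hat h=h_{\hat f_m}$ on $Q_m\setminus Q_{m+1}$.
>
> Return $\hat h$, defined arbitrarily on the remaining region.

The test $b(x)<\hat b$ is a version-space disagreement test of the kind used in [GASS25]. The algorithm does not need to know $\psi$, $T$, $\mathsf{comp}$ or $\theta_{\rm val}$. Write
$$\mathsf{comp}^+=t+\max_{k\le\min\{n,N\}}\mathsf{comp}(k,\delta/8M).$$

**Theorem 4.1.** *Suppose Assumption 1 holds and $n,N\ge256Mt$. Fix $\gamma,\Gamma\in(0,1]$ such that either $\Gamma=1$ or*
$$N\ge CM\,\mathsf{comp}^+\,\frac{\theta_{\rm val}(\psi(\Gamma)/2L)}{\psi^2(\Gamma)}.\tag{3}$$
*Algorithm 1 requests at most $N$ labels, and with probability at least $1-\delta$,*
$$\mathcal E(\hat h)\le\gamma T(\gamma)+CM^2\mathsf{comp}^+\left(\frac{W(\gamma)}n+\frac1N\sup_{0\le\Delta\le\Gamma}T(\Delta)\,W(\Delta\vee\gamma)\right).$$

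To recover Theorem 4.2 of [GASS25], take $N$ to be $nT(\Gamma)$ plus the right side of (3), and bound the supremum by $T(\Gamma)W(\gamma)$. This matches their statement up to logarithms and constants, including the constant in the scale of $\theta_{\rm val}$. The improvement comes from evaluating $T$ and $W$ at the same scale, and from evaluating $\mathsf{comp}$ at the number of labels.

**Corollary 1.** *Suppose Assumption 1 holds with $\psi(x)=x$, along with Tsybakov's condition. Let $\gamma=(\epsilon/3c_0)^{1/(\beta+1)}$ and $\theta=\theta_{\rm val}(\gamma/2L)$. Algorithm 1 achieves $\mathcal E(\hat h)\le\epsilon$ with probability $1-\delta$ for*
$$n=\tilde O\big(\mathsf{comp}^+\epsilon^{-\frac{\beta+2}{\beta+1}}\big),\qquad N=\tilde O\Big(\mathsf{comp}^+\min\{\theta,1/\epsilon\}^{\frac{(\beta-1)_+}{\beta+1}}\epsilon^{-\frac2{\beta+1}}\Big).$$

For example, suppose $\beta\le1$ and $\mathsf{comp}(k,\delta)=\tilde O(k^{p/(2+p)})$, the rate associated with metric entropy $r^{-p}$ for $p<2$. Then
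$$N=\tilde O(\epsilon^{-(2+p)/(\beta+1)}),\qquad n=\tilde O(\epsilon^{-(2+p+\beta)/(\beta+1)}).$$
Both bounds of [GASS25] are larger by a factor of at least $\epsilon^{-p\beta/(2\beta+2)}$. Our exponents agree with those known for well-specified Hölder models under general marginals [AT07, KYZ22].

**Auditing the Fitted Model:** In finite dimension, regression confines $f_Q^*$ to a small ellipsoid around the fitted model. The error patterns compatible with this ellipsoid are much simpler than the class itself. We exploit this by letting experts drawn from around the ellipsoid challenge the fitted model on fresh labels.

Since $\mathcal F$ has bounded diameter, we may parametrize it so that $f_0\in\mathcal F$ and its parameter set has Euclidean diameter at most $1$.

> **Algorithm 2: Audit**$(Q,\Delta,k,t)$
>
> Take independent samples $S,U,V$ of size $k$ from $\mathcal D_Q$, and query the labels of $S$ and $V$.
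>
> 1. Fit $\hat f=f_{\hat w}$ on $S$, as in Lemma 3 below. Write $\hat c=h_{\hat f}$ and $a=\mathsf{margin}(\phi(\hat f))$.
> 2. Set $G=I+\sum_{u\in U}A(u)^\top A(u)$, $\Lambda=32dt/k$ and $Z=\{x:\operatorname{tr}(A(x)G^{-1}A(x)^\top)\le\Lambda\}$.
> 3. Set $r=\Delta/24L$, $\tau^2=r^2/(4\Lambda\ln2k)$ and $\pi=\mathcal N(\hat w,\tau^2G^{-1})$.
> 4. Call $w\in\mathbb R^d$ *awake* at $x$ if $x\in Z$ and, for some $v\in\mathcal V_x$ with $\|v-f_w(x)\|\le r$, the vector $\phi(v)$ has a top class other than $\hat c(x)$. Let $c_w(x)$ be the least such class, and set
> $$z(w,x,y)=\mathbb 1\{w\text{ awake at }x\}\big(\tfrac\Delta2+\mathbb 1\{y=c_w(x)\}-\mathbb 1\{y=\hat c(x)\}\big).$$
> 5. Set $\alpha=\Delta/16$, $\omega_1\equiv1$ and $\nu_1=1$. For the $i$-th example $(x_i,y_i)$ of $V$, define (with $0/0=0$)
> $$s_i(x)=\int_{\text{awake at }x}\omega_i\,d\pi,\qquad q_i(x)=\frac{s_i(x)}{s_i(x)+\nu_i},\qquad\bar z_i=\frac{\int\omega_i(w)z(w,x_i,y_i)\,d\pi}{s_i(x_i)},$$
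> and update
> $$\omega_{i+1}(w)=\omega_i(w)\big(1+\alpha(1-q_i(x_i))z(w,x_i,y_i)\big),\qquad\nu_{i+1}=\nu_i\big(1-\alpha q_i(x_i)\bar z_i\big).$$
> 6. Let $\bar q=\frac1k\sum_iq_i$. Return $Q'=\{x\in Q:x\notin Z\text{ or }a(x)\le\frac\Delta2\text{ or }\bar q(x)\ge\frac12\}$, and predict $\hat c$ on $Q\setminus Q'$.

**Theorem 4.2.** *Suppose $\mathcal F$ has dimension at most $d$, Assumption 1 holds with $\psi(x)=x$, and Tsybakov's condition holds with known $c_0$ and $\beta$. There is a learner that achieves $\mathcal E(\hat h)\le\epsilon$ with probability $1-\delta$ using*
$$n=\tilde O\big(d\,\epsilon^{-\frac{\beta+2}{\beta+1}}\big),\qquad N=\tilde O\Big(d^{\max\{1,\frac{2(\beta-1)}{\beta+1}\}}\epsilon^{-\frac2{\beta+1}}\Big).$$

**Theorem 4.3.** *For every $\beta\ge0$ there is $c_\beta>0$ such that the following holds for all large $d$ and all $\epsilon\le c_\beta d^{-2}$. There is a convex class of dimension at most $d$, with $K=O(\log d)$ and the squared loss, for which every learner needs*
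$$N\ge\frac{c_\beta}{\log^5d}\;d^{\max\{1,\frac{2(\beta-1)}{\beta+1}\}}\epsilon^{-\frac2{\beta+1}}$$
*labels to achieve excess risk $\epsilon$ with probability $3/4$ on all distributions satisfying Assumption 1 with $\psi(x)=x$ and Tsybakov's condition with $c_0=1$. This holds for every $n$.*

**Our Algorithms vs. Prior Methods:** Table 1 lists the factor multiplying $\epsilon^{-2/(\beta+1)}$ in each label bound.

| Result | Assumption | Factor |
|---|---|---|
| [HY19] | Realizability | $d\,\theta_{\rm sgn}$ |
| [ZN22] | Realizability | $d\,\theta_{\rm val}$ |
| [GASS25] | Assumption 1 | $d\,\theta_{\rm val}^{\beta/(\beta+2)}$ |
| Corollary 1 | Assumption 1 | $d\,\theta_{\rm val}^{(\beta-1)_+/(\beta+1)}$ |
| Theorems 4.2 and 4.3 (tight) | Assumption 1 | $d^{\max\{1,\,2(\beta-1)/(\beta+1)\}}$ |

*Table 1: Bounds up to logarithms for convex classes of dimension $d$, with $\psi(x)=x$. Here $\theta_{\rm sgn}$ is the classifier-based disagreement coefficient.*

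**The Price of Non-Realizability:** The next proposition is the multi-class version of the bound of [GWZ22]. Together with Theorem 4.3, it shows that realizability gives a polynomial saving when $\beta>3$.

**Proposition 2.** *In Theorem 4.2, if the loss is the squared loss and $\eta\in\mathcal F$, then $N=\tilde O(d\epsilon^{-2/(\beta+1)})$ suffices for every $\beta$.*

Under realizability, changing the label of one point shifts $\eta$ slightly at many other points, and linear statistics detect the shift. Under Assumption 1, that shift can be absent. In our hard instance, the location of the exceptional point is instead encoded in a faint error-correcting code. The risk minimizer decodes it on every large region, but a learner with few labels cannot.

## 5 Discussion

We have identified the worst-case label complexity of finite-dimensional convex classes under Assumption 1 with $\psi(x)=x$. Two questions remain open.

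**Computational Efficiency:** Algorithm 1 uses only the primitives of [GASS25]. Algorithm 2 integrates over a continuum of experts, and we do not know an efficient implementation. Can regression oracles attain the optimal rate for $\beta>1$?

**Binary Labels:** For $\beta\le3$, our bounds already match when $K=2$. For $\beta>3$, the lower bound uses $\Theta(\log d)$ classes, so the optimal binary exponent could be smaller.

## A Proof of the General Bound (Theorem 4.1)

*Proof.* Put $n_0=\lfloor n/M\rfloor$ and $N_0=\lfloor N/M\rfloor$. Each epoch requests at most $N_0$ labels.

Fix an epoch and condition on the past. Let $p$ be the mass of $Q=Q_m$, let $\mu$ be the marginal of $\mathcal D_Q$, and let $f^*=f_Q^*$. Define $g$ and $e$ as in Section 3 for $f=\hat f_m$. Given $u_m$, the samples $S,U,V$ are independent and i.i.d. from $\mathcal D_Q$. With probability at least $1-\delta/M$, the following all hold.

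- **(E1)** If $n_0p\ge8t$, then $u_m\ge n_0p/2$. This is a Chernoff bound.
- **(E2)** By (1), the oracle guarantee and Lemma 1,
$$\mathbb E_\mu e^2\le\rho:=\frac{4L^2\mathsf{comp}^+}{\lambda k},\qquad\sum_{u\in U}\|\hat f_m(u)-f^*(u)\|^2\le B:=(4/\lambda+R^2)\,\mathsf{comp}^+.$$
- **(E3)** We have $\mu(a<\hat a)\le\frac14$ and $\mu(a\le\hat a)\ge\frac1{16}$, and likewise for $b$. Indeed, by the Dvoretzky–Kiefer–Wolfowitz inequality, each empirical distribution function is accurate to $\frac1{16}$ except with probability $2\exp(-k/128)$.
- **(E4)** If $\Gamma<1$, the conclusion of Lemma 2 holds with $B'=6B$ and $r=\psi(\Gamma)/2L$.

Assume these events hold in all epochs. By (E3), each completed epoch at least halves the mass. If the algorithm stops early, then $u_m<384t$, so $p\le768t/n_0$ by (E1). The final region therefore has mass at most $CMt/n$. Since $W\ge1$, this is within the claimed bound.

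A mistake of gap less than $\gamma$ occurs only where the margin is less than $\gamma$. All such mistakes together cost at most $\gamma T(\gamma)$. It remains to bound
$$\mathcal E_m=p\,\mathbb E_\mu[g\,\mathbb 1\{g\ge\gamma,\ x\notin Q_{m+1}\}].$$
Let $\Delta\in[0,1]$ be the least number with $T(\Delta)\ge p/64$. Then $\mu(\mathsf{margin}(\eta)<\Delta)\le\frac1{64}$.

*Case 1: $k<N_0$.* By (E1) and $k\ge128t$, we have $k\ge n_0p/12$. The first part of Proposition 1 gives
$$\mathcal E_m\le p\rho W(\gamma)\le CM\,\mathsf{comp}^+W(\gamma)/n.$$

*Case 2: $k=N_0$ and $\Delta\le\Gamma$.* We may assume $\psi(\gamma)>0$, since otherwise the theorem is vacuous. Apply the first part of Proposition 1 at scale $\gamma$ if $\Delta\le\gamma$, and the second part at scale $\Delta$ otherwise. Since $p\le64T(\Delta)$,
$$\mathcal E_m\le257p\rho W(\Delta\vee\gamma)\le CM\,\mathsf{comp}^+\,T(\Delta)W(\Delta\vee\gamma)/N.$$

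*Case 3: $k=N_0$ and $\Delta>\Gamma$.* Here (3) holds and $\mu(\mathsf{margin}(\eta)\le\Gamma)<\frac1{64}$.

Suppose $b(x)\le B$ and $\mathsf{margin}(\eta(x))>\Gamma$. Some $f$ with $\sum_U\|f-\hat f_m\|^2\le2B$ disagrees with $\hat f_m$ at $x$. One of these two functions, say $f'$, misses the Bayes label. By (2), $\|f'(x)-f^*(x)\|>\psi(\Gamma)/2L$. By (E2) and the triangle inequality, $\sum_U\|f'-f^*\|^2\le6B$. Hence (E4) and (3) give
$$\mu(b\le B)\le\frac1{64}+\frac{C\,\mathsf{comp}^+\theta_{\rm val}(\psi(\Gamma)/2L)}{N_0\psi^2(\Gamma)}<\frac1{16}.$$

By (E3), $\hat b>B$. Every point of $Q\setminus Q_{m+1}$ thus has $b(x)>B$, which by (E2) forces $h_{f^*}(x)=h_{\hat f_m}(x)$. Assumption 1 gives $\psi(g(x))=0$, so $g(x)<\gamma$. Therefore $\mathcal E_m=0$.

Summing over the epochs proves the theorem. ∎

### A.1 Concentration Lemmas

**Lemma 1.** *If $Y$ is a sum of independent variables in $[0,R^2]$, then $Y\le2\mathbb EY+R^2t$ with probability at least $1-2^{-t}$.*

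*Proof.* Since $\exp(y)\le1+2y$ on $[0,1]$, we have $\mathbb E\exp(Y/R^2)\le\exp(2\mathbb EY/R^2)$. Apply Markov's inequality. ∎

**Lemma 2.** *Fix $f^*\in\mathcal F$, $r,B'>0$ and an integer $t\ge1$. For $U\sim\mu^k$, let $D(U)$ be the set of $x$ for which some $f\in\mathcal F$ has $\|f(x)-f^*(x)\|>r$ and $\sum_U\|f-f^*\|^2\le B'$. With probability at least $1-2^{-t}$,*
$$\mu(D(U))\le\frac{2\theta_{\rm val}(r)(B'+tR^2)}{kr^2}.$$

*Proof.* Draw $t$ further points. Call one of the $k+t$ points *exposed* if some $f$ is more than $r$ from $f^*$ there, while its total squared distance from $f^*$ over all $k+t$ points is at most $B'+tR^2$. Applying Definition 2.2 to the empirical distribution shows that at most $H=\theta_{\rm val}(r)(B'+tR^2)/r^2$ points are exposed.

Any new point in $D(U)$ is exposed. By exchangeability, all $t$ new points are exposed with probability at most $(H/k)^t$. Thus $\mathbb E[\mu(D(U))^t]\le(H/k)^t$, and Markov's inequality finishes the proof. ∎

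### A.2 Instantiating for Tsybakov Noise (Corollary 1)

Here $W(\Delta)=1/\Delta$ and $\gamma T(\gamma)\le\epsilon/3$. The term involving $n$ is at most $\epsilon/3$ for $n=\tilde O(\mathsf{comp}^+\gamma^{-\beta-2})$.

If $\beta\le1$, take $\Gamma=1$. The supremum is at most $c_0\gamma^{\beta-1}$, so $N=\tilde O(\mathsf{comp}^+\gamma^{-2})$ suffices.

If $\beta>1$, let $\theta'=\min\{\theta,\gamma^{-\beta-1}\}$ and $\Gamma=\gamma\theta'^{1/(\beta+1)}\in[\gamma,1]$. The supremum is at most $c_0\Gamma^{\beta-1}$. If $\Gamma<1$, then $\theta_{\rm val}(\Gamma/2L)\le\theta=\theta'$. Finally,
$$\theta'/\Gamma^2=\Gamma^{\beta-1}/\gamma^{\beta+1}=\theta'^{\frac{\beta-1}{\beta+1}}\gamma^{-2}.$$
So the stated $N$ satisfies (3) when $\Gamma<1$, and makes the last term at most $\epsilon/3$. ∎

## B Proof of the Optimal Bound (Theorem 4.2)

*Proof.* For $\beta\le1$, combine Corollary 1 with Lemma 3. For $\beta>1$, define
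$$168c_0\gamma^{\beta+1}=\epsilon,\qquad P_m=2^{1-m},\qquad84c_0\Delta_m^\beta=P_m.$$
Let $M=O(\log(2/\epsilon))$ be the first index with $\Delta_M<\gamma$, and let $t=\lceil\log_2(6M/\delta)\rceil$. For $m<M$, set
$$k_m=\Big\lceil\frac{Hd}{\Delta_m^2}\min\big\{d,(\Delta_m/\gamma)^{(\beta+1)/2}\big\}\Big\rceil.$$
Here $H$ is a sufficiently large constant multiple of $\log^2(2d/\epsilon\delta)$. It then exceeds any required constant multiple of $(M+\iota)^2$, where $\iota=t+\ln2k$ for any sample size $k$ used below.

*Epochs $m<M$.* Start from $Q_1=\mathcal X$. In epoch $m$, read $\lceil12k_m/P_m\rceil$ new points. If at least $3k_m$ lie in $Q_m$, let $Q_{m+1}$ be the output of Audit$(Q_m,\Delta_m,k_m,t)$. Otherwise set $Q_{m+1}=Q_m$.

We show by induction that $Q_m$ has mass $p\le P_m$. If $p\ge P_m/2$, a Chernoff bound shows that the epoch is skipped with probability at most $2^{-t}$. If the audit runs, Lemma 4(a) bounds the mass of $Q_{m+1}$ by
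$$p/4+21T(\Delta_m)\le P_m/2.$$

If the minimum in $k_m$ equals $d$, Lemma 4(b) shows that the epoch adds no excess risk. Otherwise it adds at most
$$P_m\frac{C\iota^3d^2}{k_m^2\Delta_m^3}\le84c_0\gamma^{\beta+1}\frac{C\iota^3}{H^2}\le\frac\epsilon{2M}.$$

*Epoch $M$.* The remaining region has mass $p\le84c_0\gamma^\beta$. Read $n_M=\lceil Hd\gamma^{-\beta-2}\rceil$ points and query those in $Q_M$, up to a limit of $\lceil Hd\gamma^{-2}\rceil$. Fit a model and use it on all of $Q_M$.

If $pn_M<8t$, the cost is at most $p\le\epsilon/2$. Otherwise, with probability $1-2^{-t}$, we obtain $k\ge\min\{Hd\gamma^{-2},pn_M/2\}$ labels. Since $g\le e$ by (2), Lemma 3 and (1) bound the cost by
$$p\sqrt{Cd\iota/k}\le\max\{p\gamma,\sqrt{p\gamma^{\beta+2}}\}\le\epsilon/2.$$
The total excess risk is at most $\epsilon$, and the failure probability is at most $6M2^{-t}\le\delta$.

*Sample sizes.* Let $y=\Delta_m/\gamma\ge1$. If $\beta\le3$, then $y^{(\beta+1)/2}\le y^2$. If $\beta>3$, a weighted geometric mean gives $\min\{d,y^{(\beta+1)/2}\}\le d^{1-4/(\beta+1)}y^2$. In both cases,
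$$k_m\le2H\,d^{\max\{1,2(\beta-1)/(\beta+1)\}}\gamma^{-2}.$$
Also $k_m/P_m\le Hd\gamma^{-\beta-2}$, because $y^{(\beta+1)/2}\le y^{\beta+2}$. Summing over the epochs gives the claimed $N$ and $n$. ∎

### B.1 Analysis of the Audit

**Lemma 3.** *A convex class of dimension at most $d$ has an oracle with $\mathsf{comp}(k,2^{-t})\le C(d\ln2k+t)$.*

*Proof.* By a volume argument, $\mathcal F$ has a $1/k$-net of size at most $(1+2Rk)^d$ in the norm $\sup_x\|f(x)\|$. Minimize the empirical surrogate risk over this net. The loss is $\sqrt2$-Lipschitz, so the excess loss of any $f$ over the risk minimizer is bounded by $\sqrt2R$ in absolute value. By (1), its second moment is at most $4/\lambda$ times its mean. Bernstein's inequality and a union bound over the net give the claim. ∎

**Lemma 4.** *Suppose Assumption 1 holds with $\psi(x)=x$. Let $\Delta\le1$, $k\ge32dt$ and $\iota=t+\ln2k$. Let $\mu$ be the marginal of $\mathcal D_Q$, and put $\xi=\mu(\mathsf{margin}(\eta)\le\Delta)$ and $g=\mathsf{gap}(\eta,\hat c)$. With probability at least $1-5\cdot2^{-t}$, Algorithm 2 satisfies:*

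*(a) $\mu(Q')\le\frac18+21\xi+Cd\iota/(k\Delta^2)$.*

*(b) $\mathbb E_\mu[g\,\mathbb 1\{x\notin Q'\}]\le C\iota^3d^2/(k^2\Delta^3)$, and this expectation is zero if $k\ge C\iota^2d^2/\Delta^2$.*

*Proof.* Write $f_Q^*=f_{w^*}$, and define $e$ as in Section 3 for $\hat f$.

*Step 1: localization.* By Lemma 3, (1), Lemma 1 and $\|\hat w-w^*\|\le1$, with probability $1-2\cdot2^{-t}$,
$$\mathbb E_\mu e^2\le\rho:=Cd\iota/k,\qquad(\hat w-w^*)^\top G(\hat w-w^*)\le B:=Cd\iota.$$

*Step 2: most points lie in $Z$.* Take $t$ disjoint blocks of $\lfloor k/t\rfloor$ points from $U$. Let $G_j\preceq G$ be the matrix built from block $j$ alone, and let $l_j(x)=\operatorname{tr}(A(x)G_j^{-1}A(x)^\top)$. If $\lambda_i$ are the eigenvalues of $A(x)G_j^{-1}A(x)^\top$, then
$$\operatorname{tr}\big(A(x)(G_j+A(x)^\top A(x))^{-1}A(x)^\top\big)=\sum_i\frac{\lambda_i}{1+\lambda_i}\ge\frac{l_j(x)}{1+l_j(x)}.$$

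The corresponding traces for $x$ and the points of the block sum to at most $d$. By exchangeability, for a fresh $x\sim\mu$, the left side has mean at most $dt/k$. So each block independently satisfies $\mathbb E_\mu[l_j/(1+l_j)]\le2dt/k$ with probability at least $\frac12$. With probability $1-2^{-t}$ some block does. Since $\Lambda\le1$, this gives
$$\mu(Z^c)\le\frac{4dt}{k\Lambda}=\frac18.$$

*Step 3: two potential inequalities.* Condition on $S$ and $U$, and let $\pi^*=\mathcal N(w^*,\tau^2G^{-1})$. Then
$$\mathrm{KL}:=\mathrm{KL}(\pi^*\|\pi)\le\frac B{2\tau^2}\le\frac{C\iota^3d^2}{k\Delta^2}.$$
Because $(1-q_i)s_i=q_i\nu_i$, the updates preserve the identity $\int\omega_i\,d\pi+\nu_i=2$.

Write the updates as $\omega_{i+1}(w)=\omega_i(w)(1+X_i(w))$ and $\nu_{i+1}=\nu_i(1+Y_i)$. Since $|z|\le\frac32$, both increments lie in $[-\frac12,\frac12]$. On this interval $(1+X)^{-1}\le1-X+2X^2$.

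Let $\mathbb E_i$ denote expectation given the first $i-1$ examples of $V$. For each $w$, the process
$$\exp\Big(\sum_{i\le j}\mathbb E_i[X_i(w)-2X_i(w)^2]\Big)\Big/\omega_{j+1}(w)$$
is therefore a supermartingale starting at $1$. Integrate it over $\pi^*$, and apply Markov's and Jensen's inequalities. The Donsker–Varadhan inequality gives $\mathbb E_{\pi^*}\ln\omega_{k+1}\le\mathrm{KL}+\ln\int\omega_{k+1}\,d\pi\le\mathrm{KL}+\ln2$. The same supermartingale argument applies to $\nu_i\le2$. So with probability $1-2\cdot2^{-t}$,
$$\mathbb E_{w\sim\pi^*}\sum_i\mathbb E_i[X_i-2X_i^2]\le\mathrm{KL}+t+1,\qquad\sum_i\mathbb E_i[Y_i-2Y_i^2]\le t+1.\tag{4}$$
We will also use $2X_i^2\le\frac9{32}\alpha\Delta(1-q_i)$ and $2Y_i^2\le\frac9{32}\alpha\Delta q_i$.

*Step 4: few errors are missed.* Call $w$ *accurate* at $x$ if $\|f_w(x)-f_{w^*}(x)\|\le r$. A centered Gaussian vector $\Xi$ with $\mathbb E\|\Xi\|^2\le\sigma^2$ satisfies $\mathbb E\exp(\|\Xi\|^2/4\sigma^2)\le\sqrt2$, by Jensen's inequality. Taking $\sigma^2=\tau^2\Lambda$ shows that, for each $x\in Z$, a draw $w\sim\pi^*$ is inaccurate with probability at most $1/k$.

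Suppose $x\in Z$ and $w$ is accurate. If $g(x)>0$, then $v=f_{w^*}(x)$ shows that $w$ is awake. Whenever $w$ is awake, its witness $v$ is within $2r$ of $f_{w^*}(x)$, so
$$\mathsf{gap}(\eta(x),c_w(x))\le\mathsf{gap}(\phi(f_{w^*}(x)),c_w(x))\le2\sqrt2Lr\le\Delta/8.$$
In that case $\mathbb E[z\mid x]\ge g(x)+\frac38\Delta$. Thus an accurate $w$, awake or not, satisfies
$$\mathbb E_i[X_i-2X_i^2\mid x_i=x]\ge\alpha(1-q_i(x))g(x).$$

For an inaccurate $w$, the same inequality holds after subtracting $3\alpha$ on the right. Outside $Z$ we have $X_i=0$. Substituting into (4) gives
$$\mathbb E_\mu[\mathbb 1_Z(1-\bar q)g]\le\frac3k+\frac{16(\mathrm{KL}+t+1)}{k\Delta}.\tag{5}$$

On $Z$, Cauchy–Schwarz gives $e^2\le2L^2\Lambda B\le C\iota^2d^2/k$. If $k\ge C\iota^2d^2/\Delta^2$ for a suitable $C$, then every point of $Q\setminus Q'$ has $a>\Delta/2\ge e$, and (2) gives $g=0$.

For smaller $k$ we have $t+1\le C\iota^3d^2/(k\Delta^2)$. Since $\mathbb 1\{x\notin Q'\}\le2\cdot\mathbb 1_Z(1-\bar q)$ on $Q$, inequality (5) proves (b).

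*Step 5: few points are kept.* Call $x$ *easy* if $g(x)=0$ and $\mathsf{margin}(\eta(x))>\Delta$. Every awake expert has $\mathbb E[z\mid x]\le-\Delta/2$ at an easy point, and $\mathbb E[z\mid x]\le\Delta/2+g(x)$ at any point. Since $\frac12-\frac9{32}\ge\frac15$ and $\frac12+\frac9{32}+\frac15\le1$,
$$\mathbb E_i[Y_i-2Y_i^2\mid x_i=x]\ge\alpha\Big(\tfrac\Delta5q_i(x)-\Delta\,\mathbb 1\{x\text{ not easy}\}-g(x)\Big).$$

If $g>0$ and the true margin exceeds $\Delta$, then $e\ge g>\Delta$. Hence $\mu(\text{not easy})\le\xi+\rho/\Delta^2$ and $\mathbb E_\mu g\le\Delta\xi+\rho/\Delta$. By (4),
$$\mu(\bar q\ge\tfrac12)\le2\mathbb E_\mu\bar q\le20\xi+\frac{20\rho}{\Delta^2}+\frac{160(t+1)}{k\Delta^2}.$$
Finally, (2) gives $\mu(a\le\Delta/2)\le\xi+4\rho/\Delta^2$. Adding $\mu(Z^c)\le\frac18$ proves (a). ∎

### B.2 The Realizable Case (Proposition 2)

We may assume $\beta>1$. Use the schedule of Theorem 4.2 with $k_m=\lceil Hd/\Delta_m^2\rceil$, where $H$ is a large multiple of $\log^2(Kd/\epsilon\delta)$. In place of the audit, query the labels $y_u$ of $U$ and set
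$$\hat w=G^{-1}\sum_{u\in U}A(u)^\top(\mathbf e_{y_u}-f_0(u)).$$
Keep the points with $x\notin Z$ or $\mathsf{margin}(f_{\hat w}(x))\le\Delta_m/2$, and predict with $f_{\hat w}$ elsewhere.

Condition on the points of $U$ and fix $x\in Z$. Coordinate $c$ of $f_{\hat w}(x)-\eta(x)$ equals
$$-(A(x)G^{-1}w^*)[c]+\sum_u\langle b_u,\mathbf e_{y_u}-\eta(u)\rangle,\qquad b_u=A(u)G^{-1}A(x)^\top\mathbf e_c.$$
The first term has absolute value at most $\sqrt\Lambda$, and $\sum_u\|b_u\|^2\le\Lambda\le32t\Delta_m^2/H$. By Hoeffding's inequality, $\|f_{\hat w}(x)-\eta(x)\|_\infty>\Delta_m/4$ has probability at most $2^{-t}\epsilon/8M$.

By Markov's inequality, with probability $1-2^{-t}$ the set of such $x\in Z$ has $\mu$-mass at most $\epsilon/8M$. On the rest of $Z$, discarded points are classified correctly and kept points have true margin at most $\Delta_m$. Step 2 of Lemma 4 still applies. So the new region has mass at most $p/4+T(\Delta_m)$, and the epoch costs at most $\epsilon/8M$. The rest of the proof of Theorem 4.2 is unchanged. ∎

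## C Proof of the Lower Bound (Theorem 4.3)

We give the learner the marginal distribution and let it request a fresh label at any point. Such a learner can simulate any pool-based learner. In both constructions, leftover mass sits on one extra point, where $\eta$ and every $f\in\mathcal F$ equal $\mathbf e_1$.

For $\beta\le3$ the construction is standard (cf. [HY15]). Take $K=2$ and all conditional distributions on $d$ points. Give each point mass $\gamma^\beta/d$, margin $\gamma$ and an independent uniform Bayes label, where $\gamma^{\beta+1}=10\epsilon$. For small $c_\beta$ we have $\gamma\le\frac12$, so one query at a point contributes KL divergence at most $3\gamma^2$ between its two possible labels.

If $N\le d/(75\gamma^2)$, the chain rule and Pinsker's inequality show that the expected fraction of misclassified points is at least $\frac12(1-\sqrt{3\gamma^2N/d})\ge0.4$. The fraction therefore exceeds $0.1$ with probability at least $\frac13$, and then the excess risk exceeds $\epsilon$.

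For the rest of this section, let $\beta>3$.

### C.1 The Construction

Let $s$ be a large power of two. Set $J=s^2$, $b=\lceil10\ln2J\rceil$ and $\zeta=1/(60\sqrt s)$. We fix three objects.

1. **Nearly orthogonal vectors.** There are unit vectors $z_1,\dots,z_J$ in dimension $O(s\log s)$ with $|\langle z_x,z_{x'}\rangle|\le\zeta$ for $x\ne x'$. Normalized random sign vectors work, by Hoeffding's inequality.

2. **A code.** There is a set $\mathcal U\subseteq\{\pm1\}^s$, split into equal parts $\mathcal U_1,\dots,\mathcal U_J$, with two properties. Distinct words differ in at least $s/10$ coordinates, and a uniform word of any part is uniform on any $\lfloor s/10\rfloor$ coordinates.

   To see this, take a random binary generator matrix with $s/2+\log_2J$ rows, and let the parts be the cosets of the span of the first $s/2$ rows. At most $2^{0.47s}$ vectors have weight at most $s/10$. By a union bound, with positive probability no nonzero message is mapped to such a vector, and no such nonzero vector is orthogonal to the first $s/2$ rows.

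3. **Coordinate lists.** There are indices $i_1(x),\dots,i_b(x)\in[s]$ for each $x\in[J]$ such that every $I\subseteq[s]$ with $|I|\ge s/10$ is missed by the lists of fewer than $s$ points. Random lists fail with probability at most $2^sJ^s0.9^{bs}<1$.

Write $x(u)$ for the index of the part containing $u$. Define $\kappa$ by $(2\kappa)^{\beta+1}=2\epsilon J$, and let $\sigma=2000\zeta\kappa\sqrt b$. We will have $s\le d$, so a small $c_\beta$ ensures $\kappa\le\frac1{100}$. For large $s$ we also have $\sigma\le\kappa$ and $10b\sigma\le\frac12$.

There are $K=4+2b$ classes. For $\xi\in\mathbb R^4$, let $P_x(u,\xi)$ be the vector whose first four entries are $(0.3,0.3,0.1,0.1)+\xi$ and whose other entries are
$$P_x(u,\xi)[(j,\pm)]=\frac1{10b}\pm\sigma u[i_j(x)],\qquad j\in[b].$$

Let $\mathbf p=(1,-1,7,-7)$ and $\mathbf v=(3,-3,6,-6)$. Let $\chi_u(x)$ equal $-1$ at $x(u)$ and $+1$ elsewhere. On $[J]$, define
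$$\eta_u(x)=P_x(u,\kappa\chi_u(x)\mathbf p),\qquad f_u(x)=P_x\big(u,\kappa(1-2\langle z_{x(u)},z_x\rangle)\mathbf v\big).$$
These are probability vectors. Let $\mathcal F=\operatorname{conv}\{f_u:u\in\mathcal U\}$. Since $f_u$ is affine in $(u,z_{x(u)})$, this class has dimension $O(s\log s)$. We choose $s$ of order $d/\log d$ so that the dimension is at most $d$.

Give each $x\in[J]$ mass $(2\kappa)^\beta/J$. Its margin under $\eta_u$ is $2\kappa$, so Tsybakov's condition holds with $c_0=1$. The Bayes label is $2$ at $x(u)$ and $1$ elsewhere. A single mistake on $[J]$ costs at least $2\epsilon$.

### C.2 Verifying Assumption 1

Put $\bar\eta_u(x)=P_x(u,\kappa\chi_u(x)\mathbf v)$. The difference $\bar\eta_u(x)-\eta_u(x)$ is $\kappa\chi_u(x)(2,-2,-1,1)$ on the first four classes and zero elsewhere. It raises the Bayes class by $2\kappa$ and every other class by at most $\kappa$. It therefore suffices to prove
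$$\|f_Q^*(x)-\bar\eta_u(x)\|_\infty\le\kappa/2\quad\text{for all }x\in Q.\tag{6}$$
We may assume $Q\subseteq[J]$.

The vector $(2,-2,-1,1)$ is orthogonal to $\mathbf v$. So $\bar\eta_u(x)-\eta_u(x)$ is orthogonal to $f(x)-\bar\eta_u(x)$ for every $f\in\mathcal F$. Hence $f_Q^*$ also minimizes $\sum_Q\|f-\bar\eta_u\|^2$. Comparing with $f_u$ and using $\|\mathbf v\|<10$ gives
$$\sum_{x\in Q}\|f_Q^*(x)-\bar\eta_u(x)\|^2\le(20\zeta\kappa)^2|Q|.\tag{7}$$
If $|Q|\le2s$, the right side is below $\kappa^2/4$, which proves (6).

Now let $|Q|>2s$, and write $f_Q^*=\sum_{u'}\lambda_{u'}f_{u'}$. Each $u'\ne u$ differs from $u$ on the lists of at least $|Q|-s\ge|Q|/2$ points of $Q$. In a given coordinate, all words that differ from $u$ differ in the same direction. Therefore
$$\sigma(1-\lambda_u)|Q|\le\sum_{x\in Q}\sum_{j\le b}\big|(f_Q^*(x)-\bar\eta_u(x))[(j,+)]\big|\le20\zeta\kappa\sqrt b\,|Q|,$$
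where the last step is Cauchy–Schwarz and (7). Thus $1-\lambda_u\le\frac1{100}$.

For every $x$, we have $\|f_u(x)-\bar\eta_u(x)\|_\infty\le12\zeta\kappa\le0.2\kappa$ and $\|f_{u'}(x)-f_u(x)\|_\infty\le24\kappa$. The left side of (6) is therefore at most $0.44\kappa$.

### C.3 Bounding the Information in the Labels

Draw $u$ uniformly from $\mathcal U$. Consider first a *reference experiment*, in which $\chi_u$ is replaced by the constant $+1$.

In this experiment, a query at $x$ returns one of the first four classes with probability $0.8$, independently of $u$. Otherwise it picks $j\in[b]$ uniformly and flips a $\pm1$ coin with mean $\omega u[i_j(x)]$, where $\omega=10b\sigma$.

Let $T_0=\lfloor1/(4000\omega^2)\rfloor$. One flip has KL divergence at most $3\omega^2$ between the cases $u[i]=1$ and $u[i]=-1$. By Pinsker's inequality, the two laws of $T_0$ flips are within total variation $\frac1{50}$. They can thus be written as $\frac{49}{50}\nu+\frac1{50}\nu_\pm$ with a common component $\nu$.

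This gives an exact simulation of the reference experiment:

- Mark each coordinate independently with probability $\frac1{50}$.
- For a marked coordinate $i$, read $u[i]$ and draw its first $T_0$ flips from $\nu_{u[i]}$.
- For an unmarked coordinate, draw its first $T_0$ flips from $\nu$.
- If a coordinate needs more than $T_0$ flips, read it and generate the further flips directly.

For large $s$, at most $s/20$ coordinates are marked, except with probability $1/J$. Suppose
$$N\le c\,s^2/(b^3\kappa^2)\tag{8}$$
for a small absolute constant $c$. Then at most $4000N\omega^2\le s/20$ coordinates need more than $T_0$ flips.

Given any set of at most $s/20$ marks, the simulation therefore reads at most $s/10$ coordinates of $u$. By the second property of the code, the answers to these adaptive reads are uniform, whatever $x(u)$ is. The learner's queries and output are then independent of $x(u)$.

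Consequently, in the reference experiment, the expected number of queries to $x(u)$ is at most $2N/J$. Also, the event $E$ that $\{x\in[J]:\hat h(x)=2\}=\{x(u)\}$ has probability at most $2/J$.

The true experiment differs only on queries to $x(u)$. Each such query contributes KL divergence $O(\kappa^2)$, since the four affected probabilities are at least $0.03$. By the chain rule and Pinsker's inequality, the true probability of $E$ is at most
$$2/J+O\big(\sqrt{N\kappa^2/J}\big)\le\tfrac12.$$

Excess risk at most $\epsilon$ requires $E$, so a successful learner must violate (8). Substituting $2\kappa=(2\epsilon s^2)^{1/(\beta+1)}$ and $s\asymp d/\log d$, and decreasing $c_\beta$ if necessary, gives
$$N\ \ge\ \frac{c_\beta}{\log^5d}\,d^{\frac{2(\beta-1)}{\beta+1}}\,\epsilon^{-\frac2{\beta+1}}.\qquad∎$$
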